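# Universal Rates for Multiclass Learning with Bandit Feedback: A Short Proof by Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hanneke, Shaeiri, and Zhang (2025) proved that the optimal universal rate of realizable multiclass learning with bandit feedback is exponential, linear, or arbitrarily slow, and that three kinds of infinite trees decide which case occurs. Their exponential and linear learners play infinite games on many batches of data, estimate a suitable batch size, and aggregate the results.

We give a short, self-contained proof of the same theorem, for Polish instance spaces and countable label spaces. The main idea is to select, among the correctly guessed examples, a shortest subsequence of least ordinal rank. Except with exponentially small probability, fresh examples almost surely fail to lower this rank. This gives the exponential rate at once, and it reduces the linear rate to a single one-inclusion problem. No online learner, batch-size estimate, or vote over batches is needed. The lower bounds for all three kinds of trees follow from one coupling argument.

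**Keywords:** Universal Learning, Bandit Feedback, Multiclass Learning, Ordinal Rank

## 1. Introduction

Suppose that a help desk forwards each request to one of many departments and hears only whether its choice was right. How quickly can it learn to route requests correctly? This is an instance of multiclass learning with bandit feedback, whose PAC theory began with Daniely, Sabato, Ben-David, and Shalev-Shwartz (2011).

If the source of requests stays fixed, it is natural to let the constants in the learning rate depend on that source. This is the *universal learning* model of Bousquet, Hanneke, Moran, van Handel, and Yehudayoff (2021). Hanneke, Shaeiri, and Zhang (2025), henceforth HSZ, determined the optimal universal rates under bandit feedback.

Much of their proof addresses one difficulty. A winning strategy in a suitable game eventually yields correct information about the distribution, but the learner does not know how long this takes. We avoid the difficulty by letting the learner compare the ordinal values of game positions directly.

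### 1.1. Overview of the Main Results

#### 1.1.1. Multiclass Learning under Bandit Feedback Framework

We use the assumptions of HSZ. The instance space $\mathcal X$ is Polish, the label space $\mathcal Y$ is countable, and $\mathcal Z=\mathcal X\times\mathcal Y$. The concept class is $\mathcal C=\{\mathsf h(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$ is a nonempty Polish space and $\mathsf h:\Theta\times\mathcal X\to\mathcal Y$ is Borel. The class is *non-degenerate* if two of its concepts agree at one instance and disagree at another.

For a distribution $P$ on $\mathcal Z$, let $\mathrm{er}_P(h)=P\{(x,y):h(x)\ne y\}$. We call $P$ *realizable* if $\inf_{c\in\mathcal C}\mathrm{er}_P(c)=0$.

In each round, an independent example $(x,y)\sim P$ is drawn. The learner sees $x$, guesses a label, and is told whether the guess equals $y$. After $n$ rounds it outputs a classifier $\hat h_n$. Algorithms are universally measurable and may be randomized. Write $\varepsilon_n(P)=\mathbb E[\mathrm{er}_P(\hat h_n)]$.

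**Definition 1** Let $R$ be a rate function, meaning that $0<R(n)\le1$ and $R(n)\to0$.

- $\mathcal C$ is *learnable at rate $R$* if, for some algorithm, every realizable $P$ admits $C,c>0$ with $\varepsilon_n(P)\le CR(cn)$ for all $n$.
- $\mathcal C$ is *not learnable faster than $R$* if, for every algorithm, some realizable $P$ and $C,c>0$ satisfy $\varepsilon_n(P)\ge CR(cn)$ for infinitely many $n$.
- $\mathcal C$ has *optimal rate $R$* if both statements hold.
- $\mathcal C$ is *universally learnable* if some algorithm has $\varepsilon_n(P)\to0$ for every realizable $P$.
- $\mathcal C$ *requires arbitrarily slow rates* if, for every rate function $R$, it is not learnable faster than $R$.

#### 1.1.2. Optimal Universal Learning Rates

We prove the following two theorems of HSZ. The trees are defined in Appendix B.3.

**Theorem 2 (Trichotomy)** *A non-degenerate class satisfies exactly one of the following: its optimal rate is $e^{-n}$; its optimal rate is $1/n$; it is universally learnable but requires arbitrarily slow rates.*

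**Theorem 3 (Combinatorial Characterization)** *Let $\mathcal C$ be non-degenerate.*

1. *If $\mathcal C$ has no infinite multiclass Littlestone tree, its optimal rate is $e^{-n}$.*
2. *If $\mathcal C$ has an infinite multiclass Littlestone tree, but no infinite Natarajan Littlestone tree and no infinite progressive Littlestone tree, its optimal rate is $1/n$.*
3. *If $\mathcal C$ has an infinite Natarajan Littlestone tree or an infinite progressive Littlestone tree, it is universally learnable but requires arbitrarily slow rates.*

Part 1 follows from Theorems 9 and 15, part 2 from Theorems 11 and 16, and part 3 from Theorems 12 and 19. The three hypotheses cover every class, and the three conclusions exclude one another, so Theorem 2 follows.

**Remark 4** Beyond elementary probability and measure theory, the proof uses only the textbook properties of analytic sets stated in Fact 6. No result from learning theory or game theory is assumed. Our learners need not know $n$, and their output is a deterministic function of the observed history.

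**Remark 5** With two labels, bandit feedback reveals the label and no infinite progressive tree exists. The argument therefore also gives a short proof of the trichotomy of Bousquet, Hanneke, Moran, van Handel, and Yehudayoff (2021).

### 1.2. Overview of the Techniques

The three kinds of trees have a common description. A node at level $t$ offers $d_t$ instances with $\ell_t$ possible labels for each. We call the set of resulting labeled samples a *box*.

#### 1.2.1. Lower Bounds

We place mass $p_t$ at level $t$ of a random branch. To gain information about a particular label at that level, the learner must guess it or see a deeper example. A union bound shows that it mispredicts that label with probability at least
$$\frac12-\frac{np_t}{d_t\ell_t}-n\sum_{u>t}p_u .$$
This estimate covers all three trees. It replaces two lower bounds that HSZ import from Hanneke, Moran, and Zhang (2023), as well as their separate argument for progressive trees.

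#### 1.2.2. Exponential Upper Bound

If there is no infinite tree, finite labeled sequences can be given ordinal ranks so that every box contains a continuation that lowers the rank. Let $\alpha$ be the least rank that a random sequence of any length attains with positive probability. A sample of size $m$ has linearly many independent chances to contain a sequence of rank $\alpha$, and almost surely it contains none of smaller rank. The learner can thus find rank $\alpha$ by minimizing, without knowing $\alpha$ or the required length.

By minimality, fresh examples almost surely do not lower the rank further. For Littlestone trees, at most one label of each instance has this property, so predicting that label gives zero error. This selection step, Lemma 14, is our main contribution.

#### 1.2.3. Linear Upper Bound

We apply the same lemma twice. For progressive trees it gives a bounded list containing the true label. For Natarajan Littlestone trees it gives a constraint of bounded Natarajan dimension that the data satisfy. The learner then guesses within the list to collect labeled examples and applies one-inclusion prediction. Since constants may depend on $P$, a crude edge count suffices.

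#### 1.2.4. Universal Consistency

We minimize the empirical error on correctly guessed examples over a growing finite set of classifiers. This replaces the appeal to a universally consistent learner for metric spaces.

### 1.3. Example

Take the thresholds $\mathbb 1\{x\ge a\}$ on $\mathbb N$, and a distribution under which the label is always $0$. Every sample leaves a set of consistent concepts of infinite Littlestone dimension. With the rank constructed in Lemma 13, every all-zero sequence has rank $\omega+1$, while every sequence containing a $1$ has finite rank. Our rule selects the empty sequence. Only the label $0$ preserves its rank, so the output has zero error.

### 1.4. Conclusion, Discussion, and Future Directions

Both fast rates come from the fact that the least attainable rank is attained with positive probability. As in earlier work, the algorithms use ordinal values, and we make no claim of computational efficiency. The argument depends on realizability, since a single noisy example can drive the minimum rank to zero. It would be interesting to find a robust version for the agnostic setting.

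### 1.5. Organization

Appendix A credits earlier work, and Appendix B contains the preliminaries. Appendix C proves the lower bounds. Appendices D, E, and F prove the exponential rate, the linear rate, and universal consistency, respectively.

## Appendix A. Related Work

**Universal Learning.** The ordinal rank, the proof that it is countable and measurable, and the use of forbidden label patterns come from Bousquet, Hanneke, Moran, van Handel, and Yehudayoff (2021). Lemma 13 reproves the part of their Appendix B that we need. Predicting the label that preserves the rank is the principle behind the Standard Optimal Algorithm of Littlestone (1988).

Bousquet et al. obtain statistical rates by estimating a batch size and aggregating over batches. That scheme is also used by Kalavasis, Velegkas, and Karbasi (2022), by Hanneke, Moran, and Zhang (2023), and by HSZ. The agnostic theory of Hanneke and Moran (2026) builds on the same winning strategies. To our knowledge, selecting a subsequence of least rank is new. Lower bounds through a random target and Fatou's lemma follow Antos and Lugosi (1996) and Bousquet et al.

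**Bandit Feedback.** HSZ give the only earlier proof of Theorem 3 that we know. Progressive trees and guessing from a distribution of full support are taken from their paper. Their exponential bound also relies on the online learner of Hanneke, Shaeiri, and Wang (2025), which we do not need.

Uniform guessing appears in Daniely, Sabato, Ben-David, and Shalev-Shwartz (2011). In the PAC setting, Hanneke, Meng, Moran, and Shaeiri (2026) guess within learned lists and measure the difficulty of boxes, and of more general pseudo-boxes, by summing over coordinates. Our quantity $d_t\ell_t$ plays the same role.

**Multiclass Learning.** One-inclusion prediction and the binary edge bound in Lemma 17 are due to Haussler, Littlestone, and Warmuth (1994). Brukhim, Carmon, Dinur, Moran, and Yehudayoff (2022) combine one-inclusion prediction with lists and obtain a better dependence on the list size than we require. Appendix F adapts the classical method of empirical risk minimization over growing classes; see Devroye, Györfi, and Lugosi (1996).

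## Appendix B. Notations, Definitions, and Preliminaries

### B.1. Notations

We write $[n]=\{1,\dots,n\}$, and $\sigma s$ for the concatenation of sequences $\sigma$ and $s$. We fix a default label, and break all remaining ties by fixed enumerations.

A finite sequence of examples is *realizable* if some concept agrees with all of it. A sample of size $m$ from a realizable distribution $Q$ is almost surely realizable, because the probability of the contrary is at most $m\,\mathrm{er}_Q(c)$ for every $c\in\mathcal C$.

### B.2. Analytic Sets

**Fact 6 (Kechris, 1995, 14.4, 21.10, and 31.1)** *The following hold in Polish spaces.*

*(a) Borel sets are analytic. Analytic sets are closed under countable unions, countable intersections, and Borel images and preimages. They are universally measurable.*

*(b) Let $\prec$ be an analytic relation with no infinite chain $\cdots\prec T_2\prec T_1$. Then there is a map $\rho$ into the countable ordinals such that $T'\prec T$ implies $\rho(T')<\rho(T)$.*

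### B.3. Combinatorial Complexity Parameters

**Definition 7 (Boxes and Trees)** A *$(d,\ell)$-box* is a set
$$(\{x_1\}\times A_1)\times\cdots\times(\{x_d\}\times A_d)\subseteq\mathcal Z^d,\qquad A_j\subseteq\mathcal Y,\quad |A_j|=\ell .$$
A *shape* is a sequence of integer pairs $(d_t,\ell_t)_{t\ge1}$ with $d_t\ge1$ and $\ell_t\ge2$. Put $D_t=d_1+\dots+d_t$. A *position of depth $t\ge0$* is an element of $\mathcal Z^{D_t}$.

A *tree* of this shape and of depth $N\le\infty$ has the empty position $\varnothing$ as its root. Each node $\sigma$ of depth $t-1<N$ carries a $(d_t,\ell_t)$-box $B$, and its children are the positions $\sigma s$ with $s\in B$. The tree is *shattered* if all its nodes are realizable.

The trees in Theorem 3 are the infinite shattered trees of the following shapes.

| Tree | $(d_t,\ell_t)$ | Definition in HSZ |
|---|---|---|
| Multiclass Littlestone | $(1,2)$ | 18 |
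| Natarajan Littlestone | $(t,2)$ | 24 |
| Progressive Littlestone | $(1,t+1)$ | 21 |

### B.4. Random Guessing

Call an example *confirmed* if the learner guessed its label correctly.

**Lemma 8** *Suppose that for $n$ rounds the learner draws its guess from a fixed kernel $\pi(\cdot\mid x)$, where $\pi(y\mid x)>0$ for $P$-almost every $(x,y)$. Let $q=\mathbb E_P[\pi(Y\mid X)]$, and let $Q$ have density $\pi(y\mid x)/q$ with respect to $P$.*

*Then the number $M$ of confirmed examples has law $\mathrm{Bin}(n,q)$, and given $M$ they are i.i.d. from $Q$. For every $d$, the measures $P^d$ and $Q^d$ have the same null sets. If $P$ is realizable, so is $Q$.*

**Proof** The rounds are independent, and each yields a confirmed example in a set $E$ with probability $qQ(E)$. This proves the first claim. The other two hold because the density is almost surely positive and is at most $1/q$. ∎

*Blind guessing* means drawing every guess from one fixed distribution that gives positive mass to each label. Lemma 8 applies to it for every $P$.

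## Appendix C. Lower Bounds

**Theorem 9** *A non-degenerate class is not learnable faster than $e^{-n}$.*

**Proof** Let $c_1,c_2\in\mathcal C$ agree at $x$ and disagree at $x'$. Let $P_j$ be uniform on $(x,c_j(x))$ and $(x',c_j(x'))$. With probability $2^{-n}$ only $x$ appears, and then the prediction at $x'$ has the same law under both distributions. Hence $\varepsilon_n(P_1)+\varepsilon_n(P_2)\ge2^{-n-1}$. For one of the two distributions, $\varepsilon_n(P_j)\ge2^{-n-2}$ infinitely often. ∎

The remaining lower bounds are instances of one lemma.

**Lemma 10** *Suppose that there is an infinite shattered tree of shape $(d_t,\ell_t)$. Let $(p_t)_{t\ge1}$ be a probability vector, and let $(t_i,n_i)_{i\ge1}$ be pairs of positive integers with*
$$n_i\Big(\frac{p_{t_i}}{d_{t_i}\ell_{t_i}}+\sum_{u>t_i}p_u\Big)\le\frac14 .\tag{1}$$
*Then for every algorithm there is a realizable $P$ with $\varepsilon_{n_i}(P)\ge p_{t_i}/5$ for infinitely many $i$.*

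**Proof** Draw a branch $b=(s_1,s_2,\dots)$ by choosing each $s_t$ uniformly from the box at $s_1\cdots s_{t-1}$. To sample from $P_b$, draw an *address* $(u,j)$, where $j\in[d_u]$, with probability $p_u/d_u$, and return the $j$th example of $s_u$. A concept that agrees with $s_1\cdots s_t$ has error at most $\sum_{u>t}p_u$, so $P_b$ is realizable.

Let $f_i(b)\in[0,1]$ be the expected fraction of the examples of $s_{t_i}$ that are misclassified after $n_i$ rounds on $P_b$. Then $\varepsilon_{n_i}(P_b)\ge p_{t_i}f_i(b)$. We claim that $\mathbb E_b f_i(b)\ge1/4$.

Write $t=t_i$ and $n=n_i$. Fix $j\in[d_t]$, and let $(x,y)$ be the $j$th example of $s_t$. Condition on $s_1,\dots,s_{t-1}$ and on the other labels of $s_t$. Then $x$ is fixed and $y$ is uniform on $\ell_t$ labels.

Consider a *reference run* with the same addresses and internal randomness as the real run, and with one change. Whenever the address is $(t,j)$ or has level greater than $t$, the learner is shown $x$ and told that its guess is wrong. This run is independent of $y$, so its final prediction at $x$ differs from $y$ with probability at least $1/2$.

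The two runs coincide unless some address has level greater than $t$, or the reference run guesses $y$ in a round with address $(t,j)$. These events have probabilities at most $n\sum_{u>t}p_u$ and $np_t/(d_t\ell_t)$, respectively. By (1), the real run misclassifies $(x,y)$ with probability at least $1/4$. Averaging over $j$ proves the claim.

Fatou's lemma applied to $1-f_i$ gives $\mathbb E_b[\limsup_i f_i(b)]\ge1/4$. Thus some branch has $f_i(b)\ge1/5$ for infinitely many $i$. ∎

**Theorem 11** *A class with an infinite multiclass Littlestone tree is not learnable faster than $1/n$.*

**Proof** Take $p_t=2^{-t}$, $n_i=2^i$, and $t_i=i+3$. The left side of (1) equals $3/16$, and $p_{t_i}/5=1/(40n_i)$. ∎

**Theorem 12** *A class with an infinite Natarajan Littlestone tree or an infinite progressive Littlestone tree requires arbitrarily slow rates.*

**Proof** Both shapes satisfy $d_t\ell_t\ge t$. Given a rate function $R$, set $a_1=1/2$ and $n_0=0$. Recursively choose $n_i>n_{i-1}$ with $R(n_i)\le a_i/5$, and set $a_{i+1}=a_i/(16n_i)$. Then $\sum_ia_i<1$.

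Put mass $a_i$ on level $t_i=8n_i$, and put the remaining mass on level $1$. The left side of (1) is at most $1/8+2n_ia_{i+1}\le1/4$. Lemma 10 gives $\varepsilon_{n_i}(P)\ge a_i/5\ge R(n_i)$ infinitely often. ∎

## Appendix D. Exponential Upper Bound

In D.1 and D.2, fix any shape for which there is no infinite shattered tree.

### D.1. A Measurable Rank

**Lemma 13** *There is a universally measurable map $r$ from positions to a countable set of ordinals with the following property. If $\sigma$ is a realizable position of depth $t-1$ and $r(\sigma)\le r(\varnothing)$, then every $(d_t,\ell_t)$-box contains some $s$ with $r(\sigma s)<r(\sigma)$.*

**Proof** Define sets $W_\alpha$ by recursion over the countable ordinals. A position $\sigma$ of depth $t-1$ belongs to $W_\alpha$ if it is realizable and, for every $\beta<\alpha$, some $(d_t,\ell_t)$-box $B$ satisfies $\sigma s\in W_\beta$ for all $s\in B$.

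Positions, boxes, and finite trees are coded by finite lists of instances and labels, and the codes form Polish spaces. The set $W_0$ of realizable positions is the projection of the Borel set $\{(\theta,\sigma):\mathsf h(\theta,\cdot)\text{ agrees with }\sigma\}$. The recursion uses only the operations in Fact 6(a), so every $W_\alpha$ is analytic.

For finite trees, write $T'\prec T$ if $T'$ is shattered and extends $T$ by one level. This relation is analytic. It has no infinite chain, since the union of such a chain would be an infinite shattered tree. Let $\rho$ be given by Fact 6(b).

We show by induction on $\alpha$ that $\rho(T)\ge\alpha$ whenever all leaves of $T$ lie in $W_\alpha$. For any $\beta<\alpha$, attaching a suitable box to each leaf gives a tree $T'\prec T$ with all leaves in $W_\beta$. Thus $\rho(T)>\rho(T')\ge\beta$, which completes the induction. Applying this to the one-node tree $T_0$ shows that $\varnothing\notin W_\gamma$ for the countable ordinal $\gamma=\rho(T_0)+1$.

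Let $r(\sigma)$ be the least $\alpha\le\gamma$ with $\sigma\notin W_\alpha$, or $\gamma+1$ if there is none. Then $r$ is universally measurable and $r(\varnothing)\le\gamma$. A position $\sigma$ as in the statement is realizable and lies outside $W_{r(\sigma)}$. Hence there is $\beta<r(\sigma)$ such that every $(d_t,\ell_t)$-box contains some $s$ with $\sigma s\notin W_\beta$. For this $s$, we have $r(\sigma s)\le\beta<r(\sigma)$. ∎

### D.2. Selecting a Position of Least Rank

**Selection rule.** Guess blindly for $n$ rounds, and let $S$ be the sequence of confirmed examples. Among the subsequences of $S$ that are positions, including $\varnothing$, consider those of least rank and select a shortest one, $\sigma$. Let $t-1$ be its depth. Return $t$ and
$$G=\{s\in\mathcal Z^{d_t}: r(\sigma s)\ge r(\sigma)\}.$$
If $S$ is not realizable, return $G=\emptyset$ instead.

The value of $t$ and the condition $s\in G$ are determined by the realizability of $S$ and by finitely many values of $r$. They are therefore universally measurable in $(S,s)$.

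**Lemma 14** *The set $G$ contains no $(d_t,\ell_t)$-box. Moreover, for every realizable $P$ there are $K,C,c>0$ such that, for every $n$, with probability at least $1-Ce^{-cn}$,*
$$t\le K\qquad\text{and}\qquad P^{d_t}(G)=1.\tag{2}$$

**Proof** The first claim follows from Lemma 13, because $r(\sigma)\le r(\varnothing)$ and subsequences of a realizable sequence are realizable.

Let $Q,q,M$ be as in Lemma 8. Let $\alpha$ be the least ordinal such that
$$p:=Q^{D_u}\{\tau:r(\tau)=\alpha\}>0$$
for some depth $u\ge0$, and fix such a $u$. This ordinal exists, since $r(\varnothing)$ qualifies with $u=0$. Because $r$ has countable range, minimality gives
$$Q^{D_v}\{\tau:r(\tau)<\alpha\}=0\qquad\text{for every }v\ge0.\tag{3}$$

Condition on $M=m$, so that $S\sim Q^m$. Almost surely, $S$ is realizable. By (3) and Fubini's theorem, almost surely each of the finitely many positions $\tau$ occurring as subsequences of $S$ also satisfies
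$$r(\tau)\ge\alpha\qquad\text{and}\qquad r(\tau s)\ge\alpha\ \text{ for }Q^{d_{v+1}}\text{-almost every }s,\tag{4}$$
where $v$ is the depth of $\tau$.

The sample contains $\lfloor m/(D_u+1)\rfloor$ disjoint subsequences of length $D_u$. They have rank $\alpha$ independently, each with probability $p$. With $a=p/(D_u+1)$, the probability that none has rank $\alpha$ is at most $e^{1-am}$.

If one of them has rank $\alpha$, the first half of (4) shows that the selected position has rank exactly $\alpha$. Being shortest, it has depth at most $u$. The second half of (4) then gives $Q^{d_t}(G)=1$, and so $P^{d_t}(G)=1$ by Lemma 8.

Thus (2) holds with $K=u+1$, except with probability at most
$$\mathbb E\big[e^{1-aM}\big]=e\,(1-q+qe^{-a})^n .$$
This is exponentially small, since $a,q>0$. ∎

### D.3. Main Result on Learnability at an Exponential Rate

**Theorem 15** *A class with no infinite multiclass Littlestone tree is learnable at rate $e^{-n}$.*

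**Proof** Apply the selection rule with shape $(1,2)$. The set $G\subseteq\mathcal Z$ contains no $(1,2)$-box, so each $x$ has at most one label $y$ with $(x,y)\in G$. Predict that label if it exists, and the default label otherwise. With probability at least $1-Ce^{-cn}$ we have $P(G)=1$, and then the error is zero. ∎

## Appendix E. Linear Upper Bound

**Theorem 16** *A class with no infinite Natarajan Littlestone tree and no infinite progressive Littlestone tree is learnable at rate $1/n$.*

### E.1. One-Inclusion Prediction

Two vectors are *neighbors* if they differ in exactly one coordinate. A set of vectors *shatters* a set of coordinates if its projection onto them contains a product of two-element sets.

**Lemma 17** *Let $F\subseteq A_1\times\dots\times A_m$, where $|A_i|\le k$. Suppose that $F$ shatters no set of $d\ge1$ coordinates. Then $F$ can be ordered so that every vector has at most $k^2d$ earlier neighbors.*

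**Proof** Let $e(F)$ be the number of unordered neighboring pairs in $F$. We first show, by induction on $m$, that $e(F)\le(d-1)|F|$ when $F\subseteq\{0,1\}^m$.

If $m=0$ or $d=1$, then $|F|\le1$ and the bound holds. Otherwise, let $F_0,F_1\subseteq\{0,1\}^{m-1}$ be the sections of $F$ along the last coordinate. Their union $U$ shatters no $d$ coordinates, and their intersection $I$ shatters no $d-1$ coordinates. Hence
$$e(F)=e(F_0)+e(F_1)+|I|\le e(U)+e(I)+|I|\le(d-1)(|U|+|I|)=(d-1)|F|.$$

In general, identify each $A_i$ with a subset of $[k]$. For a pair $a<b$, group together the vectors that become equal when every $b$ is replaced by $a$. Each group is a binary family that shatters no $d$ coordinates, and neighbors that differ by exchanging $a$ and $b$ lie in the same group. Summing over groups and pairs gives $e(F)\le\binom k2(d-1)|F|$.

So if $F$ is nonempty, some vector has at most $k^2d$ neighbors. Put it last, and order the remaining vectors recursively. ∎

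**Lemma 18** *Let $H\subseteq\mathcal Z$ and $G\subseteq\mathcal Z^d$ be universally measurable. Suppose that $H$ contains no $(1,k+1)$-box and $G$ contains no $(d,2)$-box. Then there is a deterministic rule that, given $m\ge0$ labeled i.i.d. examples from any $Q$ with $Q(H)=Q^d(G)=1$, outputs a classifier $h$ with*
$$\mathbb E[\mathrm{er}_Q(h)]\le\frac{2k^2d}{m+1}.$$

**Proof** For $\mathbf x\in\mathcal X^{m+1}$, let $F(\mathbf x)$ consist of the vectors $\mathbf v\in\mathcal Y^{m+1}$ for which the sequence $((x_i,v_i))_{i=1}^{m+1}$ has all its terms in $H$ and all its subsequences of length $d$ in $G$. Each coordinate takes at most $k$ values, and $d$ shattered coordinates would give a $(d,2)$-box inside $G$. Order $F(\mathbf x)$ as in Lemma 17.

For $i\in[m+1]$, define $h_i(x)$ as follows. Insert $x$ at place $i$ among the training instances to obtain $\mathbf x$. Find the first vector of $F(\mathbf x)$ that agrees with the $m$ training labels, and output its $i$th coordinate. If there is no such vector, output the default label.

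Draw $m+1$ independent examples from $Q$, with instances $\mathbf x$ and labels $\mathbf y$. Almost surely $\mathbf y\in F(\mathbf x)$. If $h_i$, trained on all but the $i$th example, misclassifies that example, then the vector it found is an earlier neighbor of $\mathbf y$ differing in coordinate $i$. This happens for at most $k^2d$ indices. Taking expectations gives
$$\sum_{i=1}^{m+1}\mathbb E[\mathrm{er}_Q(h_i)]\le k^2d .$$

Let $h(x)$ be the most frequent value among $h_1(x),\dots,h_{m+1}(x)$. Wherever $h$ errs, at least half of the $h_i$ err, and the bound follows. ∎

### E.2. Learning Algorithm and Its Expected Error Rate

**Proof of Theorem 16** We first describe a learner that uses $2n$ rounds.

1. Guess blindly for $n$ rounds. Apply the selection rule to the confirmed examples twice: with shape $(t,2)$ to obtain $(d,G)$, and with shape $(1,t+1)$ to obtain $(k,H)$.
2. For $n$ further rounds, guess uniformly from the list $\{y:(x,y)\in H\}$, which has at most $k$ elements. If the list is empty, guess the default label.
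3. Apply the rule of Lemma 18 to the examples confirmed in step 2.

The lists and the sets $F(\mathbf x)$ are finite subsets of countable sets, defined by membership in $G$ and $H$. The guesses and the output are therefore universally measurable, jointly in the history and the instance.

Fix a realizable $P$. By Lemma 14 and a union bound, there are $K,C,c>0$ such that, with probability at least $1-Ce^{-cn}$,
$$d,k\le K\qquad\text{and}\qquad P(H)=P^d(G)=1 .$$
Condition on such an outcome of step 1. The kernel used in step 2 satisfies $\pi(y\mid x)\ge1/k$ for $P$-almost every $(x,y)$. Let $Q,q,M$ be given by Lemma 8 for this kernel. Then $Q(H)=Q^d(G)=1$, and $\mathrm{er}_P(h)\le kq\,\mathrm{er}_Q(h)$ for every classifier $h$. Since $M\sim\mathrm{Bin}(n,q)$,
$$\mathbb E\Big[\frac1{M+1}\Big]=\frac{1-(1-q)^{n+1}}{(n+1)q}\le\frac1{(n+1)q}.$$
By Lemma 18, the conditional expected error under $P$ is at most $2k^3d/(n+1)$. The unconditional expected error is therefore at most
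$$\frac{2K^4}{n+1}+Ce^{-cn}.$$

To remove the need to know the number of rounds, run fresh copies of this learner on consecutive stretches of $2,4,8,\dots$ rounds. Output the classifier of the last completed copy, or a constant classifier if none has finished. After $N\ge2$ rounds, that copy has used more than $N/4$ rounds, so $\varepsilon_N(P)=O(1/N)$. ∎

## Appendix F. Universal Consistency

**Theorem 19** *Every class $\mathcal C$ is universally learnable.*

**Proof** Let $\mathfrak A$ be the countable algebra generated by a countable base of $\mathcal X$. Enumerate as $g_1,g_2,\dots$, with repetitions allowed, the classifiers that have finite range and level sets in $\mathfrak A$. Guess blindly. If $M$ examples are confirmed, output the classifier among $g_1,\dots,g_{M+1}$ that makes the fewest mistakes on them.

Let $P$ be realizable, and let $Q$ be as in Lemma 8. Every concept can be approximated in $Q$-probability by the $g_j$: keep finitely many labels that carry almost all the mass, and approximate their level sets by members of $\mathfrak A$. Since $Q$ is realizable, $\inf_j\mathrm{er}_Q(g_j)=0$.

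Fix $\delta>0$. Given $M=m\ge1$, Hoeffding's inequality and a union bound show that, with probability at least $1-2(m+1)e^{-2m\delta^2}$,
$$\mathrm{er}_Q(\hat h_n)\le\min_{j\le m+1}\mathrm{er}_Q(g_j)+2\delta .$$
As $M\to\infty$ in probability, $\mathrm{er}_Q(\hat h_n)\to0$ in probability.

Finally, $P$ is absolutely continuous with respect to $Q$, so $\sup\{P(E):Q(E)\le\eta\}\to0$ as $\eta\to0$. Hence $\mathrm{er}_P(\hat h_n)\to0$ in probability. Errors are bounded by $1$, so $\varepsilon_n(P)\to0$. ∎
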